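# The Number of Low-Rank Tensors and the Exact Threshold for Tensor Rank Minimization over Finite Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tensors of order $d\ge3$ and dimension $n$ over a fixed finite field $\mathbb F_q$. For every $r\le(1-\delta)n^{d-1}/d$, we show that a sum of $r$ random rank-one tensors has, with high probability, no other decomposition into at most $r$ terms. The constant $1/d$ is optimal. It follows that the number of tensors of rank at most $r$ is $(1+o(1))\,q^{dnr}/\big(r!\,(q-1)^{(d-1)r}\big)$. This determines the number of random linear measurements needed for rank minimization up to an additive constant. It also gives the limiting error probability, with and without noise.

## I. Introduction

In rank minimization over a finite field, an unknown array of low rank is to be recovered from its inner products with random sensing arrays. The number of measurements required is governed by the number of arrays of that rank. For matrices this number has a classical closed form, and the recovery problem was analyzed by Tan, Balzano and Draper [2].

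Emad and Milenkovic [1] considered tensors of order $d$, dimension $n$ and rank at most $r$. They showed that $(1+c)dnr$ measurements suffice for any $c>0$, and gave a converse of the finer form $dnr-r\log_q r$. The converse rests on a count by Roth [3] which contains the factor $\prod_{i<r}(q^n-q^i)$. Its proof therefore applies only when $r\le n$, although the rank can be of order $n^{d-1}$. The distribution of tensor rank over a finite field is not known in general [5]; tensors of order three and rank two are counted in [4].

We ask whether the correction $-r\log_q r$ is the true second term of the threshold, and for which ranks. The correction accounts for the $r!$ orderings of the terms of a decomposition. The question is thus whether a typical low-rank tensor has any further decompositions.

The uniqueness criteria of Kruskal [6] and of Lovitz and Petrov [7] hold over every field. They reach $r\approx3n/2$ for $d=3$, and $r=O(n^{\lfloor(d-1)/2\rfloor})$ in general. The same order is reached for random symmetric tensors over $\mathbb F_2$ in [8], [9]. Over $\mathbb C$, generic uniqueness is known for ranks of order $n^{d-1}$, essentially up to the parameter count [10]–[12]. Such results exclude a proper subvariety, and over a fixed finite field a proper subvariety may contain every point.

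We prove uniqueness with high probability over every fixed finite field, for every $d\ge3$ and all $r\le(1-\delta)n^{d-1}/d$. As a consequence, the noise-free threshold is
$$m^*=dnr-\log_q r!-(d-1)r\log_q(q-1).$$
With $m$ measurements, the unknown tensor is the unique solution of rank minimization with probability $\exp(-q^{m^*-m})+o(1)$. For a $q$-ary symmetric channel, we show that the decoder of [1] attains the optimal limiting error probability.

The proof has two parts. The first shows that a random sum has almost the largest possible entropy. It uses the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [13], [14], which was applied to Reed–Muller codes in a different way in [15]. It also uses a decorrelation argument in the style of [16], and a stability step suggested by Ådlandsvik's argument for secant varieties [17], [12]. The second part passes from entropy to exact uniqueness by repeatedly halving the discrepancy between two decompositions.

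Section II gives the model and three preliminary lemmas. Sections III and IV contain the two parts of the proof. Noise-free and noisy measurements are treated in Sections V and VI.

## II. The Model

Fix a prime power $q$ and an integer $d\ge3$. Write $\mathbb F=\mathbb F_q$ and $N=n^{d-1}$. Logarithms and entropies are to base $q$. Asymptotic statements refer to $n\to\infty$ and are uniform in $r$ over the stated range. Constants may depend on $q$ and $d$.

A *product tensor* is an outer product of vectors, possibly zero. The rank of a tensor is the least number of product tensors that sum to it. Let $\mathcal T_r=\mathcal T(n;d;r;q)$ be the set of tensors in $(\mathbb F^n)^{\otimes d}$ of rank at most $r$.

As in [1], the unknown tensor $T^*$ is uniform on $\mathcal T_r$. The sensing tensors $M^{(1)},\dots,M^{(m)}$ are uniform and independent of each other and of $T^*$. We put $y_T=(\langle M^{(k)},T\rangle)_{k\le m}$. The decoder knows the sensing tensors and observes either $y=y_{T^*}$ or the output $\tilde y$ of a $q$-ary symmetric memoryless channel with input $y$.

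A *factorization* of length $s$ is a list of vectors $u_i^{(j)}\in\mathbb F^n$, with $i\in[s]$ and $j\in[d]$. Its terms are $x_i=\bigotimes_ju_i^{(j)}$, and $j$ is called the *mode*. In a *random factorization* the vectors are independent and uniform. We then write
$$T_r=x_1+\dots+x_r,\qquad x_i=a_i\otimes v_i,\qquad v_i=b_i\otimes z_i,$$
where $a_i=u_i^{(1)}$, $b_i=u_i^{(2)}$, $v_i\in\mathbb F^N$ and $z_i\in\mathbb F^{N/n}$. Let $V_r=\operatorname{span}(v_1,\dots,v_r)$, and let $\mu(W)=\Pr(v_1\in W)$ for a subspace $W\subseteq\mathbb F^N$.

For $q=2$, a sharper form of the first lemma appears in [18]. We include a proof because Lemma 3 reuses it.

**Lemma 1 (Subspaces).** $\mu(W)\le(n+1)^{d-2}q^{-n(1-\dim W/N)}$.

*Proof.* We use induction on $d$, starting from the equality for $d=2$. For $0\le k\le n$, let $Z_k$ be the span of the product tensors $z\in\mathbb F^{N/n}$ for which $K_z=\{b:b\otimes z\in W\}$ has dimension at least $k$. Put $\kappa_k=k/n$ and $\tau_k=n\dim Z_k/N$. The induction hypothesis and the inequality $(1-\kappa)+(1-\tau)\ge1-\kappa\tau$ give
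$$\mu(W)\le\sum_{k=0}^n q^{k-n}\Pr(z_1\in Z_k)\le(n+1)^{d-2}\max_k q^{-n(1-\kappa_k\tau_k)}.\tag{1}$$
Choose a basis of $Z_k$ consisting of such tensors $z$. The sum of the spaces $K_z\otimes z$ is direct, so $\dim W\ge\kappa_k\tau_kN$. ∎

**Lemma 2 (Short Sums).** Let $w_0=\lfloor2N/(3n)\rfloor$. If $n$ is large, $1\le w\le w_0$, and $F$ is a subspace of dimension at most $N/20$, then
$$\Pr(v_1+\dots+v_w\in F)\le q^{-0.6wn}.$$

*Proof.* Let $F_0=F$ and $F_i=F_{i-1}+\mathbb F^n\otimes z_i$. Given the $z_i$, the probability equals $|F_0|/|F_w|$. The expectation of $|F_{i-1}|/|F_i|$ given $z_1,\dots,z_{i-1}$ is $\mu(F_{i-1})$. Since $\dim F_{i-1}\le N/20+(i-1)n$, Lemma 1 bounds the probability by $(n+1)^{dw}q^{-wn(1-1/20-1/3)}$. ∎

The next lemma improves Lemma 1 for all subspaces that contain $V_r$.

**Lemma 3 (Subspaces Through Random Points).** Let $r\le N$. With probability $1-o(1)$, one has $\dim V_r\ge r-o(N)$, and every subspace $W\supseteq V_r$ satisfies
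$$\frac{N-r}{n}\log\frac1{\mu(W)}\ge N-\dim W-o(N).$$

*Proof.* Put $g=\lceil Nn^{-1/4}\rceil$. Consider the spaces $P=\mathbb F^n\otimes Z$, where $Z$ is spanned by at most $(N-r)/n$ product tensors. There are at most $q^{dN}$ of them.

For $i\le r-g$, the space $P+V_{i-1}$ has codimension at least $g$. By Lemma 1, it contains $v_i$ with conditional probability at most $q^{-n^{3/4}/2}$. The probability that this occurs for $g$ values of $i$ is at most $2^Nq^{-N\sqrt n/2}$. Hence, with probability $1-o(1)$, every such $P$ satisfies
$$\dim(P+V_r)\ge\dim P+r-2g.$$
Taking $P=0$ gives the first claim.

Now let $W\supseteq V_r$, and use the notation of Lemma 1. Choose $t=\lfloor\tau_k(N-r)/n\rfloor$ linearly independent product tensors $z$ with $\dim K_z\ge k$, and let $Z$ be their span. Then
$$\dim W\ge\dim(W\cap P)+\dim\big((V_r+P)/P\big)\ge kt+r-2g.$$
Thus $(1-\kappa_k\tau_k)(N-r)\ge N-\dim W-2g-n$ for every $k$. The second claim follows from (1), since $n=o(N)$. ∎

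## III. The Entropy of a Random Sum

Let $D(n,r)=n^d-H(T_r)$, where $T_r$ has dimension $n$. For $k\le n$,
$$\begin{gathered}0\le D(n,r)-D(n,r+1)=I(x_{r+1};T_{r+1})\le dn,\\ 0\le D(n,r)-D(k,r)\le n^d-k^d.\end{gathered}\tag{2}$$

We compare the increments of $D$ in its two arguments through the following quantity. Let $\pi_r$ be the conditional law of $v_1$ given $T_r$. For $\omega>0$ and a subspace $W\subseteq\mathbb F^N$, put
$$f_{\omega,r}(W)=\dim W+\omega\,\pi_r(\mathbb F^N\setminus W),\qquad \psi_\omega(r)=\mathbb E\min_W f_{\omega,r}(W)\in[0,N].$$
If $W$ is a function of $T_r$ and of the factors of $x_{r+1},x_{r+2},\dots$, then
$$\mathbb E f_{\omega,r}(W)=\mathbb E\dim W+\omega\Pr(v_1\notin W).\tag{3}$$
From now on, $\omega=Nn^{1/4}$ and $\ell=\lceil Nn^{-1/4}\rceil$.

For random variables in a finite abelian group, the Ruzsa distance is
$$\Delta[X;Y]=H(X'-Y')-\tfrac12H(X)-\tfrac12H(Y),$$
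where $X',Y'$ are independent copies of $X,Y$. We use two known results.

* *Entropic Balog–Szemerédi–Gowers lemma* [13, Lemma A.2]. With $S=A+B$,
$$\sum_s\Pr(S=s)\,\Delta[(A|S=s);(B|S=s)]\le3I(A;B)+2H(S)-H(A)-H(B).$$
* *Polynomial Freiman–Ruzsa theorem* [14, Theorem 1.3]. If the group has exponent $p$, then for every $X$ there is a subgroup $G$ with $\Delta[X;U_G]=O(p^3\Delta[X;X])$. Here $U_G$ is uniform on $G$, and the implied constant is absolute.

**Lemma 4 (Adding a Slice).** If $k\le n-n^{3/4}$ and $r\ge1$, then
$$D(k+1,r+\ell)-D(k,r+\ell)\le d\big(N-\psi_{2\omega}(r)\big)+o(N).$$

*Proof.* Let $X_1,\dots,X_n\in\mathbb F^N$ be the slices of $T_{r+\ell}$ in the first mode. Given the $v_i$, they are independent and uniform on $V=V_{r+\ell}$. The numbers $h_t=H(X_{t+1}|X_1,\dots,X_t)$ lie in $[0,N]$ and do not increase. Hence some $t\in[k,n-2]$ satisfies $h_t-h_{t+1}\le\kappa$, where $\kappa=2Nn^{-3/4}$.

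Condition on $X_1,\dots,X_t$, and put $(A,B)=(X_{t+1},X_{t+2})$. Both $(A+B,A)$ and $(A+B,B)$ have the law of $(A,B)$, because this holds given the $v_i$. Let $X$ have the conditional law of $X_{t+2}$ given $X_1,\dots,X_{t+1}$. The first quoted result gives $\mathbb E\Delta[X;X]\le3\kappa$. The second gives a subgroup $G$, determined by $X_1,\dots,X_{t+1}$, with $\mathbb E\Delta[X;U_G]=O(\kappa)$.

We have
$$\Delta[X;U_G]=H(X\bmod G)+\tfrac12\big(\log|G|-H(X)\big)$$
and $H(X\bmod G)\ge\max\{0,H(X)-\log|G|\}$. So both $\log|G|-H(X)$ and $H(X\bmod G)$ are at most $2\Delta[X;U_G]$. Conditioning further on the $v_i$ in the second bound, we obtain
$$\mathbb E\log|G|\le h_k+O(\kappa),\qquad \mathbb E\log[V:V\cap G]=O(\kappa).$$
The same bounds hold for the subspace $W_0=\bigcap_{c\ne0}cG$, since $[V:V\cap W_0]\le[V:V\cap G]^{q-1}$.

The $v_i$ are exchangeable given $T_{r+\ell}$. Therefore the probabilities $\Pr(v_{i+1}\notin W_0+V_i)$ do not increase in $i$, and their sum is $O(\kappa)$. It follows that $W=W_0+\operatorname{span}(v_{r+1},\dots,v_{r+\ell})$ misses $v_1$ with probability $O(\kappa/\ell)$. By (3),
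$$\psi_{2\omega}(r)\le h_k+O(\kappa+\ell+\omega\kappa/\ell)=h_k+o(N).$$

Finally, enlarge the index set $[k]^d$ to $[k+1]^d$ one mode at a time. The entries added in mode $j$ belong to slice $k+1$ in that mode, and the earlier entries belong to the first $k$ slices. By symmetry of the modes, the number of added entries exceeds their conditional entropy by at most $N-h_k$. Hence $D(k+1,r+\ell)-D(k,r+\ell)\le d(N-h_k)$. ∎

**Lemma 5 (Adding a Term).** There are numbers $e_r\ge0$ with $\sum_{r=1}^Ne_r=o(N^2)$ such that, for $1\le r\le N$,
$$d\big(N-\psi_{2\omega}(r)\big)\le\frac{N-r}{n}\big(D(n,r)-D(n,r+1)\big)+e_r.$$

*Proof.* Let $W$ minimize $f_{\omega,r+1}$ and let $W'$ minimize $f_{2\omega,r}$. They are chosen as functions of $T_{r+1}$ and $T_r$, respectively. Put $K_r=\dim(W+W')-\dim W'$.

*Step 1: $W$ is almost contained in $W'$.* Write $f=f_{\omega,r}$ and $\xi=f(W)-\min f$. By (3), $\mathbb E\xi=\psi_\omega(r+1)-\psi_\omega(r)$. Dimension is modular, and
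$$\pi_r(W+W')+\pi_r(W\cap W')\ge\pi_r(W)+\pi_r(W').$$
With $p=\pi_r((W+W')\setminus W')$, this gives
$$K_r-\omega p=f(W+W')-f(W')\le f(W)-f(W\cap W')\le\xi.$$
The minimality of $W'$ gives $K_r-2\omega p\ge0$. Hence $K_r\le2\xi$, and
$$\sum_{r=1}^N\mathbb EK_r\le2N.\tag{4}$$

*Step 2: a bound on the entropy of one factor.* Write $T=T_{r+1}$, $v=v_{r+1}$ and $b=b_{r+1}$. The set
$$\mathcal B=\{b'\in\mathbb F^n: v\in W'+b'\otimes\mathbb F^{N/n}\}$$
contains $b$. We claim that
$$H(b|T)\le\mathbb E\log|\mathcal B|+o(n)+2n\Pr(K_r>\sqrt n).\tag{5}$$

Let $p_T$ be the conditional law of $b$ given $T$. Call $\lceil-\log p_T(b')\rceil$ the *level* of $b'$, and let $L$ be the level of $b$. Then $H(b|T)\le\mathbb EL$, and $\Pr(L>2n+i)\le q^{-n-i}$ for $i\ge0$.

For $0\le l\le2n$, put $\sigma_l(A)=\Pr(v\in A,\,L=l\mid T)$. Let $Q=(N+1)^{q\sqrt n}$. Call an affine subspace $A$ of $W$ *$l$-light* if its codimension in $W$ is at most $\sqrt n$ and $\sigma_l(A)\le1/(n^2Q)$.

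The indicator of such an $A$ is a polynomial function $W\to\mathbb F$ of degree at most $(q-1)\sqrt n$. These functions span a space of dimension at most $Q$. By choosing a basis among them, we see that the union of all $l$-light subspaces is the union of at most $Q$ of them. This union therefore has $\sigma_l$-measure at most $n^{-2}$. Also, $\Pr(v\notin W)\le N/\omega=o(1)$ by exchangeability.

Consequently, outside an event of probability $o(1)+\Pr(K_r>\sqrt n)$, we have $L\le2n$, $v\in W$ and $K_r\le\sqrt n$, and $v$ lies in no $L$-light subspace. In that case $A=W\cap(v+W')$ contains $v$ and has codimension $K_r$ in $W$, so it is not $L$-light. Every product tensor $b'\otimes z'\in A$ has $b'\in\mathcal B$. Thus
$$1/(n^2Q)\le\sigma_L(A)\le|\mathcal B|\,q^{1-L}.$$
Since $\log Q=o(n)$, this proves (5).

*Step 3: the size of $\mathcal B$.* Condition on the factors of $x_1,\dots,x_r$. They determine $W'$ and are independent of $v$. The conditional expectation of $|\mathcal B|$ is therefore at most
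$$q^n\max_{b'}\mu\big(W'+V_r+b'\otimes\mathbb F^{N/n}\big).$$
Jensen's inequality and Lemma 3 yield
$$\frac{N-r}{n}\big(n-\mathbb E\log|\mathcal B|\big)\ge N-\mathbb E\dim(W'+V_r)-o(N).$$
Moreover, $\mathbb E\dim(W'+V_r)\le\mathbb E\dim W'+r\Pr(v_1\notin W')\le\psi_{2\omega}(r)$. Together with (5), this gives
$$\frac{N-r}{n}I(b;T)\ge N-\psi_{2\omega}(r)-o(N)-2N\,\mathbb EK_r/\sqrt n.$$
The $d$ factors of $x_{r+1}$ are independent and play symmetric roles, so $I(x_{r+1};T)\ge d\,I(b;T)$. The lemma follows from (2) and (4). ∎

**Theorem 1 (Entropy).** For $r\le N/d$, one has $H(T_r)=dnr-o(n^d)$.

*Proof.* Put $r_k=\lceil k^{d-1}/d\rceil$ and $\Sigma(k)=\sum_{r=r_k}^{k^{d-1}}D(k,r)$. For large $k$, apply Lemmas 4 and 5 with $n=k+\lceil2k^{3/4}\rceil$, and sum over $r_k\le r\le N$. By (2), the shift by $\ell$ costs $O(\ell N)$. Hence
$$\begin{aligned}\sum_{r=r_k}^{k^{d-1}}\big(D(k+1,r)-D(k,r)\big)&\le\frac{N-r_k}{n}D(n,r_k)+o(N^2)\\&=\frac{d-1}{d}k^{d-2}D(k,r_k)+o(k^{2d-2}).\end{aligned}\tag{6}$$

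To obtain $\Sigma(k+1)-\Sigma(k)$ from the left side, we adjust both ends of the sum.

At the lower end we subtract $D(k+1,r)$ for $r_k\le r<r_{k+1}$. There are $(1+o(1))\frac{d-1}{d}k^{d-2}$ such terms, each equal to $D(k,r_k)+o(k^d)$. They cancel the main term of (6).

At the upper end we add $O(k^{d-2})$ terms with $r>k^{d-1}$. In any dimension $n$, one has $H(T_r)\ge n\,\mathbb E\dim V_r$. By Lemma 3, each added term is therefore $o(k^d)$.

Thus $\Sigma(k+1)-\Sigma(k)\le o(k^{2d-2})$, and so $\Sigma(n)=o(n^{2d-1})$. By (2), $D(n,r_n+i)\ge D(n,r_n)/2$ for $0\le i\le D(n,r_n)/(2dn)$. Hence $\Sigma(n)\ge D(n,r_n)^2/(4dn)$, which shows that $D(n,r_n)=o(n^d)$. For $r\le r_n$, we conclude that
$$dnr\ge H(T_r)\ge H(T_{r_n})-dn(r_n-r)=dnr-o(n^d).\qquad∎$$

## IV. Uniqueness and Enumeration

Theorem 1 shows that $T_r$ typically has $q^{o(n^d)}$ factorizations. We now show that they all have the same terms.

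### A. Linear relations

Let $\mathcal Y$ be the set of product tensors in $\mathbb F^N$. For $\lambda\in\mathbb F^s$, write $\lambda\cdot v=\sum_i\lambda_iv_i$. For $\mathcal I\subseteq[s]$, let $\mathbb F^{\mathcal I}$ be the space of vectors supported on $\mathcal I$.

**Lemma 6 (Relations).** There are constants $C_0,c_0>0$ such that the following holds with probability at least $1-2q^{-nt}$ whenever $n$ is large, $s\le N/3$ and $\sqrt n\le t\le c_0N$. For every subspace $E\subseteq\mathbb F^N$ spanned by at most $t$ product tensors, there are a set $\mathcal I\subseteq[s]$ and a subspace $\Gamma\subseteq\mathbb F^s$ such that $|\mathcal I|\le C_0t$, $\dim\Gamma\le C_0t/n^{d-2}$, and

(a) if $\lambda\cdot v\in E+\mathcal Y$, then $\lambda\in\Gamma+\mathbb F^{\mathcal I\cup\{i\}}$ for some $i$;

(b) if $\lambda\cdot v\in E$, then $\lambda\in\Gamma+\mathbb F^{\mathcal I}$.

*Proof.* Let $\Lambda=\{\lambda:\lambda\cdot v\in E+\mathcal Y\}$.

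*Step 1: relations of large weight.* We maintain a space $\Gamma$ with a basis in $\Lambda$, and disjoint sets $B_1,\dots,B_{w_0}\subseteq[s]$ such that each projection $\Gamma\to\mathbb F^{B_p}$ is bijective. Put $\mathcal I=\bigcup_pB_p$. Initially $\Gamma=0$.

Suppose that some $\lambda\in\Lambda$ has Hamming distance at least $w_0$ from $\Gamma+\mathbb F^{\mathcal I}$. For each $p$, the vector of $\lambda+\Gamma$ that vanishes on $B_p$ has at least $w_0$ nonzero positions outside $\mathcal I$. Add one such position to $B_p$, using distinct positions for distinct $p$, and add $\lambda$ to $\Gamma$. This preserves the stated properties.

Let $C_1=20(d+1)$ and $g=\lceil C_1t/w_0\rceil$. We bound the probability that $\dim\Gamma$ reaches $g$ for some $E$. For a nontrivial additive character $\chi$, put $\hat\mu(\xi)=\mathbb E\chi(\langle\xi,v_1\rangle)$. Averaging over $b_1$ first shows that $0\le\hat\mu\le1$.

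Fix a basis $\lambda_1,\dots,\lambda_g$ that admits such sets $B_p$. By Fourier inversion and Hölder's inequality, the probability that the $\lambda_h\cdot v$ take prescribed values is at most
$$\mathbb E_{\xi_1,\dots,\xi_g}\prod_{p=1}^{w_0}\prod_{i\in B_p}\hat\mu\Big(\sum_h\lambda_{hi}\xi_h\Big)\le\big(\mathbb E_\xi\,\hat\mu(\xi)^{w_0}\big)^g\le q^{-0.6gw_0n}.$$
Here the $\xi_h$ are independent and uniform on $\mathbb F^N$, and for each $p$ so are the $g$ arguments of $\hat\mu$. The last inequality is Lemma 2 with $F=0$.

There are at most $q^{dnt}$ spaces $E$. For each of them there are at most $q^{g(s+t+dn)}$ choices of the basis and of its values in $E+\mathcal Y$. For small $c_0$, we have $s+t+dn\le0.55w_0n$. The total probability is thus at most $q^{dnt-0.05gw_0n}\le q^{-nt}$.

Outside this event, the process stops with $\dim\Gamma<C_1t/w_0$ and $|\mathcal I|<C_1t$. There is then a space $F\supseteq E$, spanned by at most $t'=(2C_1+1)t$ product tensors, that contains $\lambda\cdot v$ for all $\lambda\in\Gamma+\mathbb F^{\mathcal I}$.

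*Step 2: relations of small weight.* While (a) fails for some $\lambda$, choose a vector $\lambda'$ of least weight in $\lambda+\Gamma+\mathbb F^{\mathcal I}$, and add its support $J$ to $\mathcal I$. The set $J$ is disjoint from the previous $\mathcal I$, and $2\le|J|<w_0$. Moreover, for some $b\in\mathbb F^n$,
$$\lambda'\cdot v\in F+\operatorname{span}\{v_i:i\text{ was added earlier in Step 2}\}+b\otimes\mathbb F^{N/n}.\tag{7}$$

Put $C_2=20(d+1)(2C_1+1)$, and stop if $C_2t$ or more indices have been added. For small $c_0$, the space in (7) has dimension at most $N/20$. Fix $F$ and the sequence of vectors $\lambda'$. By Lemma 2, each step has conditional probability at most $q^{n-0.6|J|n}\le q^{-0.1|J|n}$. There are at most $(2qs)^w$ sequences of total weight $w$. Hence the probability of adding $C_2t$ indices, for any $F$, is at most
$$q^{dnt'}\sum_{w\ge C_2t}(2qs)^wq^{-0.1wn}\le q^{-nt}.$$
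This proves (a).

By (a), the image of the subspace $\{\lambda:\lambda\cdot v\in E\}$ modulo $\Gamma+\mathbb F^{\mathcal I}$ consists of multiples of images of unit vectors. Its dimension is therefore at most $\log(qs)\le t$. Adding at most $t$ further indices to $\mathcal I$ gives (b). ∎

### B. Contraction

The *$k$-corner* of a factorization is obtained by keeping the first $k$ coordinates of each vector. Two factorizations of the same length are *$(\rho,w)$-close* if there are subspaces $U_1,\dots,U_d\subseteq\mathbb F^n$ of dimension at most $\rho$ with the following property. After reordering, their terms have the same images in $\bigotimes_j(\mathbb F^n/U_j)$ for all but at most $w$ indices.

We denote these images by bars. By enlarging the $U_j$, we may always give them a common dimension.

**Lemma 7 (Contraction).** For every $\alpha\in(0,1/2]$ there are $C,\gamma_0>0$ with the following property. Fix $\gamma\in(0,\gamma_0]$ and $\beta>0$. Let $n$ be large, $\beta n\le k\le(1-\alpha)n$ and $n^{2/3}\le s\le k^{d-1}/3$. Take a random factorization of length $s$, and a list $\mathcal L$ of at most $q^{\gamma ns}$ $k$-corners that is determined by its $k$-corner.

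With probability at least $1-q^{-cns}$, where $c=c(\alpha,\beta,\gamma)>0$, every factorization of length $s$ with the same sum and with $k$-corner in $\mathcal L$ is $(C\gamma s/k^{d-2},\,C\gamma s)$-close to the random one.

*Proof.* Put $t=\lceil2\gamma s/\alpha\rceil$ and $\rho=\lfloor2C_0t/k^{d-2}\rfloor$. Choose $\gamma_0$ so small that $2t\le c_0k^{d-1}$ and $(n-\rho)^{d-1}\ge2N/3$. In particular, $n-\rho\ge0.8n$. Primes refer to the second factorization, and constants in $O(\cdot)$ depend only on $q$ and $d$. We exclude a bounded number of events, each of probability at most $q^{-c'ns}$ for some $c'=c'(\alpha,\beta,\gamma)>0$.

*Step 1: matching the factors in one mode.* In this step only, form $v_i,v_l'\in\mathbb F^{k^{d-1}}$ from the $k$-corners, and let $V,V'$ be their spans. The vectors $a_i,a_l'$ keep their full length. We have
$$\sum_ia_i\otimes v_i=\sum_la'_l\otimes v'_l.\tag{8}$$

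Given the random corner, the last $n-k$ slices of the left side are independent and uniform on $V$. By (8), they lie in $V'$. A union bound over $\mathcal L$ shows that $\dim(V\cap V')\ge\dim V-t$, except with probability $q^{\gamma ns-\alpha nt}\le q^{-\gamma ns}$. By Lemma 1, $\dim V\ge s-t$, except with probability $2^sq^{-kt/2}$. Hence $V'\subseteq V+E$, where $E$ is spanned by at most $2t$ of the $v'_l$.

Apply Lemma 6 in dimension $k$, with $2t$ in place of $t$. Write $v_l'\equiv\lambda_l\cdot v\pmod E$. By part (a), $\lambda_l$ is congruent modulo $\Gamma+\mathbb F^{\mathcal I}$ to some multiple $c_l$ of a unit vector, say the one in position $\sigma(l)$.

By (8) and part (b), the $n\times s$ matrix with columns $a_i-\sum_l\lambda_{li}a_l'$ has all its rows in $\Gamma+\mathbb F^{\mathcal I}$. So does the matrix with columns $a_i-\sum_{l:\sigma(l)=i}c_la'_l$. Its columns outside $\mathcal I$ therefore lie in a subspace $U_1$ of dimension $\rho$:
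$$a_i\equiv\sum_{l:\sigma(l)=i}c_la_l'\pmod{U_1}\qquad(i\notin\mathcal I).$$

Except with probability $q^{n\rho}2^sq^{-0.8nt}$, no subspace of dimension $\rho$ contains $t$ of the $a_i$. Note that $\rho=o(t)$. So all but $O(t)$ indices $i$ satisfy $i\notin\mathcal I$ and $a_i\notin U_1$, and each of these has a preimage under $\sigma$. Since $\sigma$ is defined on $s$ indices, all but $O(t)$ of them have exactly one preimage. Thus, on a set of $s-O(t)$ indices $l$, the map $\sigma$ is injective and $\bar a'_l$ is a multiple of $\bar a_{\sigma(l)}$.

*Step 2: the matchings agree.* Apply Step 1 in every mode. We obtain subspaces $U_j$, a set $\mathcal G$ of $s-O(t)$ indices, injections $\sigma_j:\mathcal G\to[s]$, and new scalars $c_l$ such that
$$\bar x'_l=c_l\bigotimes_j\bar u^{(j)}_{\sigma_j(l)}\qquad(l\in\mathcal G).$$
Reorder the primed terms so that $\sigma_1(l)=l$. Equality of the two sums gives
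$$\sum_{l\in\mathcal G}\bar a_l\otimes g_l=R,\qquad g_l=\bigotimes_{j\ge2}\bar u_l^{(j)}-c_l\bigotimes_{j\ge2}\bar u^{(j)}_{\sigma_j(l)},\tag{9}$$
where $R$ has rank $O(t)$. Call $l\in\mathcal G$ *bad* unless $c_l=1$ and $\sigma_j(l)=l$ for all $j$. It remains to show that only $O(t)$ indices are bad.

Since $s\log n=o(nt)$, there are $q^{O(nt)}$ choices of the $U_j$, $\mathcal G$, the $\sigma_j$, the $c_l$ and $R$. Fix one with at least $2dw$ bad indices. Each factor vector occurs in at most two of the $g_l$. We can therefore select $w$ bad indices whose $g_l$ share no factor vector.

For a bad index and any subspace $W$,
$$\Pr(g_l\in W)\le\Pr\Big(\bigotimes_{j\ge2}\bar u_l^{(j)}\in W\Big).$$
If $\sigma_j(l)=l$ for all $j$, this is an equality, because $c_l\neq1$. Otherwise choose $j$ with $\sigma_j(l)\ne l$, and condition on all vectors except $\bar u_l^{(j)}$. The event on the left is then empty or a coset of the subspace defined by the event on the right.

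Given the modes $j\ge2$, equation (9) has probability at most $q^{-(n-\rho)\dim\operatorname{span}(g_l)}$. Expose the selected $g_l$ one at a time. Their span has dimension at most $s\le(n-\rho)^{d-1}/2$. By Lemma 1, each contributes a factor of at most
$$q^{-0.8n}+(n+1)^{d-2}q^{-0.4n}\le q^{-n/3}$$
to the expectation. So (9) has probability at most $q^{-wn/3}$. Taking $w$ to be a large constant multiple of $t$ makes the union bound at most $q^{-nt}$. ∎

### C. The main theorems

We finish with the criterion of Lovitz and Petrov [7, Theorem 2], which holds over every field. Let $x_i=\bigotimes_ju_i^{(j)}$, $i\in\mathcal S$, be at least two nonzero product tensors. Suppose that every $\mathcal S'\subseteq\mathcal S$ with $|\mathcal S'|\ge2$ satisfies
$$2|\mathcal S'|\le1+\sum_{j=1}^d\big(\dim\operatorname{span}\{u_i^{(j)}:i\in\mathcal S'\}-1\big).\tag{10}$$
Then, up to order, their sum has no other decomposition into at most $|\mathcal S|$ nonzero product tensors.

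**Theorem 2 (Uniqueness).** Fix $\delta>0$, and let $1\le r\le(1-\delta)n^{d-1}/d$. With probability $1-o(1)$, the terms $x_1,\dots,x_r$ are nonzero and distinct, and every expression of $T_r$ as a sum of $r$ product tensors is a reordering of them. In particular, $T_r$ has rank $r$.

*Proof.* Apply Lemma 7 with $\alpha=1/2$ and a fixed $\gamma\le\min\{\gamma_0,1/(2C),1\}$. Take $k=\lfloor\gamma n/d\rfloor$, and let $\mathcal L$ consist of all $q^{dks}$ corners. We obtain constants $c_1,\eta_1,C_3>0$ for which the following holds.

$(*)$ If $n^{2/3}\le s\le\eta_1N$, then with probability at least $1-q^{-c_1ns}$, every factorization of $T_s$ of length $s$ is $(C_3s/n^{d-2},\,s/2)$-close to the random one.

Put $C_4=4d/c_1$. Choose $\theta>0$ small in terms of these constants, $C_0$ and $\delta$. Then choose $\eta>0$ small in terms of $\theta$.

*Step 1.* With probability $1-o(1)$, every factorization of $T_r$ of length $r$ is $(\theta n/2,\eta N)$-close to the random one.

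This is trivial if $r\le\eta N$. Otherwise choose $\alpha=\alpha(\delta)$ so that $k=\lfloor(1-\alpha)n\rfloor$ satisfies $r\le k^{d-1}/d$. Let $\mathcal L$ consist of all factorizations of length $r$ of the restriction of $T_r$ to $[k]^d$. Given this restriction, the random corner is uniform on $\mathcal L$. Hence Theorem 1 gives $\mathbb E\log|\mathcal L|=o(n^d)$.

For any fixed $\gamma>0$, we thus have $|\mathcal L|\le q^{\gamma nr}$ with probability $1-o(1)$. Replace $\mathcal L$ by the empty list when this fails. Lemma 7, with $\gamma$ small, proves the claim.

*Step 2.* With probability $1-o(1)$, every such factorization is $(\theta n,C_4\theta n)$-close to the random one.

Consider all subspaces $U_1,\dots,U_d$ of a common dimension $\rho\le\theta n$, and all $\mathcal S\subseteq[r]$ with $C_4\theta n\le|\mathcal S|\le\eta N$. For each fixed choice, the images of the factors indexed by $\mathcal S$ form a random factorization in dimension $n-\rho\ge n/2$. So $(*)$ holds for all choices simultaneously, except with probability at most
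$$q^{d\theta n^2}\sum_{s\ge C_4\theta n}N^sq^{-c_1ns/2}=o(1).$$

Start from the subspaces of Step 1, and let $\mathcal S$ index the unmatched terms. In the quotient, the two sums over $\mathcal S$ are equal. By $(*)$, we may enlarge the subspaces and at least halve $|\mathcal S|$. Repeat until $|\mathcal S|<C_4\theta n$. The total increase in dimension is at most $2C_3\eta N/(n/2)^{d-2}\le\theta n/2$, so the condition $\rho\le\theta n$ holds throughout.

*Step 3.* With probability $1-o(1)$,
$$\text{any }s\le n/10\text{ factors in one mode span a space of dimension at least }0.9s.\tag{11}$$
Indeed, the failure probability is at most $d\sum_{s\ge1}(2N)^sq^{-0.09ns}$. In particular, the $x_i$ are nonzero and distinct.

By (11), each $U_j$ from Step 2 contains at most $2\theta n$ factors of mode $j$. So $\bar x_i=\bar x_i'\ne0$ for all but $(2d+C_4)\theta n$ indices. For these indices, rescale the factors of $x_i'$ without changing $x_i'$, so that they agree with those of $x_i$ modulo the $U_j$. For the other indices, add the differences of the factors to the $U_j$.

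We obtain subspaces of dimension $\rho=\lfloor\theta'n\rfloor$, where $\theta'=(1+2d+C_4)\theta$, modulo which all corresponding factors agree. Taking quotients in the modes $j\ge2$ only, we find
$$\sum_{i=1}^r(a_i-a_i')\otimes\bar v_i=0.$$

Apply Lemma 6(b) in dimension $n-\rho$, with $E=0$ and $t=\lceil4d\theta'n\rceil$. For small $\theta$, the condition $r\le(n-\rho)^{d-1}/3$ holds. The failure probability, summed over all choices of the subspaces, is at most $2q^{d\theta'n^2-nt/2}=o(1)$. Also $C_0t/(n-\rho)^{d-2}<1$, so $\Gamma=0$. Hence $a_i=a_i'$ for all but $C_0t$ indices.

The same holds in every mode. Thus $x_i=x_i'$ outside a set $\mathcal S$ of size at most $dC_0t\le n/10$, and the two sums over $\mathcal S$ are equal. If $|\mathcal S|\le1$, we are done. Otherwise (11) implies (10), because $2s\le3\lceil0.9s\rceil-2$ for all $s\ge2$. The remaining terms therefore agree up to order. ∎

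**Theorem 3 (Enumeration).** Under the assumptions of Theorem 2,
$$|\mathcal T(n;d;r;q)|=(1+o(1))\frac{q^{dnr}}{r!\,(q-1)^{(d-1)r}}=(1+o(1))\,q^{m^*}.$$
All but an $o(1)$ fraction of these tensors have rank exactly $r$ and a unique decomposition into $r$ terms. The law of $T_r$ is within $o(1)$ in total variation of the uniform law on $\mathcal T_r$.

*Proof.* There are $R=(q^n-1)^d/(q-1)^{d-1}$ tensors of rank one. The terms of a shortest decomposition are distinct, so
$$|\mathcal T_r|\le\sum_{s\le r}\binom Rs=(1+o(1))\binom Rr=(1+o(1))\,q^{m^*}.$$
Given that they are nonzero and distinct, the $x_i$ form a uniformly random $r$-subset of the rank-one tensors. By Theorem 2, all but an $o(1)$ fraction of these subsets are the unique shortest decomposition of their sum. All three claims follow. ∎

**Remark 1.** The constant $1/d$ cannot be improved. The conclusion of Theorem 2 has probability at most $q^{n^d}r!/R^r$, which tends to zero for $(1+\delta)N/d\le r\le N$. In that range, $q^{m^*}$ also far exceeds the number of all tensors. Our results do not resolve the window $r=(1+o(1))N/d$.

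## V. Noise-free Scenario

In the rest of the paper, $1\le r\le(1-\delta)n^{d-1}/d$. Put $\zeta=q^{m^*-m}$, and let $\mathsf Z$ be the number of tensors $T\in\mathcal T_r\setminus\{T^*\}$ with $y_T=y$.

**Lemma 8 (Poisson Limit).** If $\zeta\to\zeta_0\in(0,\infty)$, then $\mathsf Z$ converges in law to a Poisson variable of mean $\zeta_0$.

*Proof.* Consider a fixed linear combination of independent uniform elements of $\mathcal T_r$, with at least two nonzero coefficients. By Theorem 3, its law is within $o(1)$ of that of $T_{r+1}$ plus an independent tensor. By Theorem 3 with $r+1$ and $\delta/2$, every translate of $\mathcal T_r$ contains $T_{r+1}$ with probability at most $|\mathcal T_r|/|\mathcal T_{r+1}|+o(1)=o(1)$. Hence the combination lies in $\mathcal T_r$ with probability $o(1)$.

The $k$th factorial moment of $\mathsf Z$ is
$$\mathbb E\sum_{S_1,\dots,S_k}q^{-m\dim\operatorname{span}(S_1-T^*,\dots,S_k-T^*)},$$
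where the $S_i$ are distinct elements of $\mathcal T_r\setminus\{T^*\}$.

Suppose that the span has dimension $j<k$. Then, up to boundedly many choices, the tuple is determined by $T^*$ and $j$ of its members. Each other member is an affine combination of these $j+1$ tensors. It differs from all of them, so at least two coefficients are nonzero. By the first paragraph, the expected number of such tuples is $o(|\mathcal T_r|^j)$, and their contribution is $o(1)$.

The remaining tuples contribute $(1+o(1))|\mathcal T_r|^kq^{-mk}\to\zeta_0^k$. The method of moments completes the proof. ∎

### A. Converse

**Theorem 4 (Converse I).** The error probability of every decoder satisfies
$$P_e\ge1-\frac{1-e^{-\zeta}}{\zeta}-o(1).$$

*Proof.* Given the observations, $T^*$ is uniform on $1+\mathsf Z$ candidates. Hence $1-P_e\le\mathbb E(1+\mathsf Z)^{-1}$. By passing to a subsequence, we may assume that $\zeta$ converges in $[0,\infty]$.

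A finite positive limit is covered by Lemma 8, and the limit $0$ is trivial. If $\zeta\to\infty$, add measurements until $\zeta\in[K,qK]$. This can only decrease $\mathsf Z$, so $1-P_e\le1/K+o(1)$ for every fixed $K$. ∎

### B. Achievability

The decoder of [1] minimizes $\operatorname{rank}(T)$ subject to $y_T=y$.

**Theorem 5 (Achievability I).** The tensor $T^*$ is the unique minimizer with probability $e^{-\zeta}+o(1)$. If ties are broken uniformly at random, the decoder attains the bound of Theorem 4. In particular, reliable recovery is possible if and only if $m-m^*\to\infty$.

*Proof.* Again assume that $\zeta$ converges in $[0,\infty]$. The limit $\infty$ follows from Theorem 4. The limit $0$ follows from $\mathbb E\mathsf Z\le(1+o(1))\zeta$.

In the remaining case, $T^*$ has rank $r$ with probability $1-o(1)$. The expected number of other consistent tensors of rank less than $r$ is at most $|\mathcal T_{r-1}|q^{-m}=o(1)$. With probability $1-o(1)$, the minimizers are therefore exactly the $1+\mathsf Z$ candidates. Lemma 8 gives both probabilities. ∎

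**Remark 2.** Since $m^*=dnr-r\log r+O(r)$, the correction in the converse of [1] is the true second term whenever $r\to\infty$ in our range.

## VI. Noisy Scenario

Let the channel have error probability $\epsilon\in(0,1-1/q)$. Its capacity and dispersion are
$$\mathsf C=1-h(\epsilon)-\epsilon\log(q-1),\qquad \mathsf V=\epsilon(1-\epsilon)\log^2\frac{(1-\epsilon)(q-1)}{\epsilon},$$
where $h$ is the binary entropy function to base $q$. Given Theorem 3, the arguments below are the standard ones of second-order coding theory [19].

Assume that $m\to\infty$, and let $\Phi$ be the standard normal distribution function. Let $P$ be the law of the noise $e=\tilde y-y$, and put $\imath(e)=m+\log P(e)$. This is a sum of $m$ independent, identically distributed variables of mean $\mathsf C$ and variance $\mathsf V$. By the central limit theorem, for either sign,
$$\Pr\big(\imath(e)<m^*\pm\log m\big)=\Phi\left(\frac{m^*-m\mathsf C}{\sqrt{m\mathsf V}}\right)+o(1).\tag{12}$$

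### A. Converse

**Theorem 6 (Converse II).** Every decoder satisfies
$$P_e\ge\Phi\left(\frac{m^*-m\mathsf C}{\sqrt{m\mathsf V}}\right)-o(1).$$

*Proof.* Fix the sensing tensors, and sum over the $q^m$ possible outputs $\tilde y$. The probability that decoding is correct and $\imath(e)<m^*-\log m$ is at most
$$q^m\,|\mathcal T_r|^{-1}\,q^{m^*-m}/m,$$
which is $o(1)$ by Theorem 3. Now use (12). ∎

### B. Achievability

The decoder of [1] minimizes $\operatorname{rank}(T)$ subject to $d_H(y_T,\tilde y)\le\tau$, where $d_H$ is the Hamming distance.

**Theorem 7 (Achievability II).** For a suitable radius $\tau$, this decoder attains the bound of Theorem 6.

*Proof.* The probability $P(e)$ decreases with the weight of $e$. Hence $\{e:\imath(e)\ge m^*+\log m\}$ is a Hamming ball with at most $q^{m-m^*}/m$ elements. If it is empty, the claim is trivial by (12). Otherwise let $\tau$ be its radius.

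For $T\ne T^*$, the vector $\tilde y-y_T$ is uniform on $\mathbb F^m$. So some other tensor of $\mathcal T_r$ satisfies the constraint with probability at most $|\mathcal T_r|q^{-m^*}/m=o(1)$. Outside this event, the decoder succeeds whenever the noise lies in the ball. The result follows from (12). ∎

Thus the least number of measurements that achieves a fixed error probability $p\in(0,1)$ is
$$\frac{m^*}{\mathsf C}+\Phi^{-1}(1-p)\sqrt{\frac{\mathsf V\,m^*}{\mathsf C^3}}+o\big(\sqrt{m^*}\big).$$
The factor $1/\mathsf C$ is the one in the noisy converse of [1]. The larger factor in the achievability bound of [1] is not needed.

## References

[1] A. Emad and O. Milenkovic, "Information theoretic bounds for tensor rank minimization over finite fields," arXiv:1103.4435, 2011.

[2] V. Y. F. Tan, L. Balzano, and S. C. Draper, "Rank minimization over finite fields: Fundamental limits and coding-theoretic interpretations," arXiv:1104.4302, 2011.

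[3] R. M. Roth, "Tensor codes for the rank metric," *IEEE Trans. Inf. Theory*, vol. 42, pp. 2146–2157, 1996.

[4] E. Byrne, A. Couvreur, and L. François, "Decoding algorithms for tensor codes," arXiv:2604.16105, 2026.

[5] E. Byrne and L. François, "The multilinear forms Cayley graph and the eigenvalue method for tensor codes," arXiv:2607.03479, 2026.

[6] J. B. Kruskal, "Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics," *Linear Algebra Appl.*, vol. 18, pp. 95–138, 1977.

[7] B. Lovitz and F. Petrov, "A generalization of Kruskal's theorem on tensor decomposition," *Forum Math. Sigma*, vol. 11, 2023; arXiv:2103.15633.

[8] E. Abbe, A. Shpilka, and A. Wigderson, "Reed–Muller codes for random erasures and errors," arXiv:1411.4590, 2014.

[9] S. Kopparty and A. Potukuchi, "Syndrome decoding of Reed–Muller codes and tensor decomposition over finite fields," arXiv:1712.06039, 2017.

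[10] L. Chiantini and G. Ottaviani, "On generic identifiability of 3-tensors of small rank," arXiv:1103.2696, 2011.

[11] A. Massarenti and M. Mella, "Bronowski's conjecture and the identifiability of projective varieties," *Duke Math. J.*, vol. 173, 2024.

[12] A. Taveira Blomenhofer and A. Casarotti, "Nondefectivity of invariant secant varieties," arXiv preprint, 2023.

[13] W. T. Gowers, B. Green, F. Manners, and T. Tao, "On a conjecture of Marton," *Ann. of Math.*, vol. 201, 2025.

[14] W. T. Gowers, B. Green, F. Manners, and T. Tao, "Marton's conjecture in abelian groups with bounded torsion," arXiv:2404.02244, 2024.

[15] E. Abbe, C. Sandon, V. Shashkov, and M. Viazovska, "Polynomial Freiman–Ruzsa, Reed–Muller codes and Shannon capacity," arXiv preprint, 2024.

[16] A. Montanari, "Estimating random variables from random sparse observations," *European Trans. Telecommun.*, vol. 19, 2008.

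[17] B. Ådlandsvik, "Joins and higher secant varieties," *Math. Scand.*, vol. 61, 1987.

[18] A. Bhrushundi, P. Harsha, P. Hatami, S. Kopparty, and M. Kumar, "On multilinear forms: Bias, correlation, and tensor rank," arXiv:1804.09124, 2018.

[19] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, pp. 2307–2359, 2010.
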